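# The Worst-Case Prolongation of Best-Response Trajectories on an Open Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

In the COBRA method of Čáp, Vokřínek and Kleiner, a robot takes the fastest trajectory that avoids those already reserved by other robots. We ask how much time this can cost when space is plentiful. We consider unit discs in an obstacle-free plane, a trip of length $L$, and $n$ other robots that keep a distance $R$ from its start and goal, where $R/n$ and $L/R$ exceed a constant. We determine the worst-case delay up to constant factors, for every $n$ and every fixed speed ratio. It is $\Theta(n^2/R)$ if the other robots are slower and $\Theta(n^{2/3}L^{1/3})$ if they are faster. With equal speeds and $\Lambda=L/R$, it is $\Theta(1)$ for one other robot, $\Theta(\log\Lambda/\log\log\Lambda)$ for two, and $\Theta(n\log\Lambda)$ for $n\ge3$. Given one auxiliary robot and unfavorable tie-breaking, every lower bound occurs in a run of COBRA in a valid infrastructure.

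## 1 Introduction

Imagine a robot that has to cross a very large empty hall shared with three robots of the same type. It knows their future trajectories exactly, and none of them comes near its start or its destination. One would expect it to lose a few body lengths at most, whatever the size of the hall. This is true for one other robot. We show that it is false for two or more.

Planning against known trajectories is the basic step of prioritized planning (Erdmann and Lozano-Pérez 1987) and of the on-line method COBRA (Čáp, Vokřínek, and Kleiner 2015). The authors of COBRA prove that this step always succeeds in a *valid infrastructure*, where parked robots cannot separate two endpoints. They bound the duration of a task by the number of robots times the longest solo trip. The *prolongation*, i.e. the time lost to collision avoidance, they measure only experimentally. Later guarantees are mostly multiplicative, such as the competitive ratios of Ma (2021) on graphs and the total-length approximation of Agarwal et al. (2023). Such bounds allow a loss proportional to the distance traveled.

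Planning among moving obstacles has also been studied for its computational complexity (Canny and Reif 1987; Reif and Sharir 1994). The work closest to our question, however, concerns pursuit and evasion. Chernous'ko (1976) showed that a faster point can evade any finite number of pursuers; see also Abrahamsen et al. (2020). Dumitrescu, Suzuki, and Żyliński (2008) ask how many known trajectories an equally fast evader can avoid in a bounded region. These results concern survival. We know of no earlier tight bounds on the time lost.

This paper gives such bounds for an obstacle-free floor on which the other robots stay sufficiently far from the start and the goal (Theorem 13). The reason for the logarithm at equal speeds is that a robot which accepts a constant delay can move only about $\sqrt t$ sideways in time $t$. Two robots can escort the boundary of this parabola while a third sweeps its interior. Each sweep costs the planning robot a constant delay, and one sweep fits into each scale of $t$. Two robots alone must share the two jobs, and they lose a factor of $\log\log\Lambda$.

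## 2 Problem Statement

Robots are discs of radius 1 in $\mathbb R^2$. They collide when their centers are less than 2 apart. The *planning robot* has maximum speed 1. It stands at $s=(0,0)$ at time 0 and must move to $g=(L,0)$.

A *token* $\Phi$ consists of $n$ mutually collision-free, eventually constant trajectories $(x_j(t),y_j(t))$, $t\ge0$, with speed at most $V>0$. A trajectory of the planning robot *arrives* at the first time from which it stays at $g$. Its *prolongation* is this time minus $L$. Let $p(\Phi)$ be the infimum of the prolongation over trajectories that avoid $\Phi$. This is the prolongation of COBRA's best response.

**Definition 1.** A token is *$R$-clear* if its trajectories always stay at distance at least $R$ from $s$ and $g$. We write $P(n,V,L,R)$ for the supremum of $p(\Phi)$ over $R$-clear tokens.

Clearance of order $n$ is necessary: for $2\le R\le n/2$, the other robots can surround $s$ for as long as they like. We therefore assume throughout that
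$$R\ge Cn\qquad\text{and}\qquad \Lambda:=L/R\ge C,$$
where $C=C(V)$ is sufficiently large. Constants in asymptotic notation depend only on $V$.

### Notation

The *lag* of the planning robot is $\tau(t)=t-x(t)$, and that of robot $j$ is $\sigma_j(t)=t-x_j(t)$. Two robots are safe from each other when their lags or their ordinates differ by at least 2. The planning robot is also safe within distance $R-2$ of $s$ or $g$.

Let $\varphi(v)=1-\sqrt{1-v^2}$. Then $v^2/2\le\varphi(v)\le v^2$ and $\varphi''\ge1$. The *energy* of a 1-Lipschitz function $z$ on $[a,b]$ is $\mathcal E_a^b(z)=\int_a^b\varphi(z')\,dt$. A motion with speed at most 1 has $\varphi(y')\le\tau'\le2$ almost everywhere. With the Cauchy–Schwarz inequality, this gives
$$\frac{(y(b)-y(a))^2}{2(b-a)}\le\mathcal E_a^b(y)\le\tau(b)-\tau(a).\tag{1}$$
Conversely, $\varphi(y')\le\tau'\le1$ describes a motion with speed at most 1. We say that the robot moves *at full speed* if $\tau'=\varphi(y')$. The prolongation equals the lag at arrival, so it is at least $\tau(t)$ for every $t\le L$.

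## 3 Overtaking – General Scheme

We first describe a family of polygonal trajectories that serves all $n$ and $V$. Choose $u=L/2^i\in(R/8,R/4]$ with $i$ an integer. Place *checkpoints* $a_1<\dots<a_N$ at the abscissas
$$u,\ 2u,\ 4u,\ \dots,\ L/2,\ \dots,\ L-4u,\ L-2u,\ L-u .$$
Put $d_k=\min(a_k,L-a_k)$ and
$$h_k=\begin{cases}An^2/d_k&\text{if }V<1,\\ An&\text{if }V=1,\\ An^{2/3}d_k^{1/3}&\text{if }V>1,\end{cases}\qquad Y_k=\sqrt{h_kd_k}.$$
Here $A=A(V)$ is large, and $C$ is chosen afterwards so that $h_k\le d_k$. Each of $d_k,h_k,Y_k$ changes by a factor of at most 2 between neighboring checkpoints.

Let $b_1=h_1$ and $b_{k+1}=b_k+2h_k+h_{k+1}$. The robot passes checkpoint $k$ in a state
$$(\tau,y)\in B_k=[b_k,b_k+h_k]\times[0,Y_k]$$
and moves with constant velocity between checkpoints. It reaches $g$ with lag $b_N+2h_N=3\sum_kh_k$.

### Theoretical Analysis

A segment respects the speed limit if $\Delta\tau\ge(\Delta y)^2/(2\Delta x)$. Between checkpoints $k$ and $k+1$, the left side is at least $h_k+h_{k+1}$ and the right side is at most $\max(h_k,h_{k+1})$. The first and last segments satisfy the condition as well. They are also collision-free, since they lie within $R/2$ of $s$ and $g$, respectively.

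**Lemma 2.** *The segment between independent uniformly random states of $B_k$ and $B_{k+1}$ collides with $\Phi$ with probability at most $1/4$.*

*Proof.* Write $d,h,Y$ for $d_k,h_k,Y_k$. Every such segment is traveled within a fixed time window of length $7d$, with lag in $[b_k,b_k+6h]$. As functions of $x$, its lag and ordinate have slopes at most $\beta=12\sqrt{h/d}\le12$ in absolute value.

Fix robot $j$. If $V>1$, let $I$ be the whole window. If $V\le1$, let $I$ be the part of the window in which $\sigma_j\in[b_k-2,b_k+6h+2]$. This is an interval because $\sigma_j$ is nondecreasing. Collisions with robot $j$ can occur only during $I$. Put
$$w=\int_I\big(|\sigma_j'|+|y_j'|+\beta|x_j'|\big)\,dt .$$

- If $V<1$, then $\sigma_j'\ge1-V$. Hence $|I|=O(h+1)$ and $w=O(h+1)$.
- If $V=1$, then $\int_I|y_j'|\le\sqrt{2(6h+4)|I|}$. Hence $w=O(Y)$.
- If $V>1$, then $w=O(d)$.

Cut $I$ into at most $w+1$ pieces, each contributing at most 1 to the integral. Fix a time $t^*$ in a piece, and let $x^*$ be the point of $[a_k,a_{k+1}]$ nearest to $x_j(t^*)$. If a collision occurs during this piece, the planning robot's abscissa at that moment is within $2+1/\beta$ of $x^*$. The lag and ordinate of the segment at $x^*$ are therefore within $2\beta+4\le28$ of $\sigma_j(t^*)$ and $y_j(t^*)$.

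This lag and this ordinate are independent. Each is a convex combination of two independent uniform variables, one of which has weight at least $1/2$. Their densities are thus at most $4/h$ and $4/Y$. So each piece causes a collision with probability $O(1/((h+1)Y))$.

Summing over pieces and robots gives $O(n/Y)$, $O(n/h)$ and $O(nd/(hY))$ in the three cases. These are $O(A^{-1/2})$, $O(A^{-1})$ and $O(A^{-3/2})$. ∎

**Proposition 3.** *For an $R$-clear token, $p(\Phi)$ is $O(n^2/R)$ if $V<1$, $O(n\log\Lambda)$ if $V=1$, and $O(n^{2/3}L^{1/3})$ if $V>1$.*

*Proof.* Call a state reachable if a collision-free initial part of a trajectory in the family ends in it. The reachable states form compact sets, and all of $B_1$ is reachable.

Suppose that at least half of $B_k$ is reachable. Every unreachable state of $B_{k+1}$ is then cut off from at least half of $B_k$. By Lemma 2, such states make up at most half of $B_{k+1}$. By induction some state of $B_N$ is reachable. Hence $p(\Phi)\le3\sum_k h_k$, which gives the three bounds. ∎

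**Corollary 4.** *Let $V=1$, $R/2\le X\le L/2$ and $\ell\ge0$. Some trajectory waits at $s$ until time $\ell$, has prolongation $\ell+O(n\log(4X/R))$, and is collision-free while $x\le X$. The same holds with $x\ge L-X$ in place of $x\le X$.*

*Proof.* Add $\ell$ to all lags. Keep the checkpoints up to the first one with $a_k\ge X$, and join that one directly to $g$, which needs additional lag at most $h_k$. The induction above applies to the retained checkpoints. For the second claim, retain the mirror images of these checkpoints and join $s$ directly to the first of them. ∎

## 4 Overtaking One or Two Equally Fast Robots

In this section $V=1$ and the token is $R$-clear. A single robot can push the planning robot sideways only by falling behind itself, and only in one direction at a time. One of its two sides is therefore cheap.

**Lemma 5.** *For every robot $j$ and every $\ell\ge0$, there is a trajectory from $s$ to $g$ that avoids robot $j$ and has the following properties. From departure to arrival, its lag lies in $[\ell,\ell+4+16/R]$. It has $|y|\le2$ whenever $\sigma_j\notin[\ell-2,\ell+7]$.*

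*Proof.* By shifting time we may take $\ell=0$. Let $\varepsilon=4/R$. We use the two *lanes* $y=\pm2$, $R/2\le x\le L-R/2$. Entering a lane straight from $s$, or leaving it straight to $g$, is safe and adds at most $\varepsilon$ to the lag. Let
$$S=\{t\in[0,L]:\ y_j(t)=0,\ -2\le\sigma_j(t)\le6+3\varepsilon\}.$$
If $S$ is empty, robot $j$ stays on one side of the axis while $t\le L$ and its lag is in this range. The opposite lane is then safe.

Otherwise let $t_1=\min S$ and $t_2=\max S$. Clearance gives $x_j\in[R,L-R]$ on $S$, so $R-2\le t_1\le t_2\le L-R+7$. We compare two candidates, both moving at full speed after departure.

- The first departs at time 0. Before $t_1$, robot $j$ stays on one side of the axis while $\sigma_j\ge-2$. The candidate takes the opposite lane.
- The second departs at time $\sigma_j(t_1)+2$ and takes the other lane. Until $t_1$ it is protected by its lag.

During $[t_1,t_2]$, the upper candidate has ordinate $\max(y_j,0)+2$ and the lower one has ordinate $\min(y_j,0)-2$. Both are safe, and their energies add up to $\mathcal E_{t_1}^{t_2}(y_j)$. By (1), their lags at $t_2$ satisfy
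$$\lambda+\lambda'\le\sigma_j(t_2)+2+2\varepsilon .$$

After $t_2$, robot $j$ again stays on one side while $t\le L$ and $\sigma_j\le6+3\varepsilon$. Let $\lambda$ belong to the candidate on the opposite side. If $\lambda\le4+2\varepsilon$, that candidate safely completes its lane. Otherwise $\lambda'<\sigma_j(t_2)-2\le4+3\varepsilon$, so the other candidate is ahead of robot $j$ and safely completes its lane. In both cases the final lag is at most $4+4\varepsilon$. ∎

For the rest of the section let $n=2$, and let $P<p(\Phi)$ be larger than a suitable absolute constant. By Proposition 3, $P=O(\log\Lambda)$. We first show that the two robots must travel abreast.

**Lemma 6.** *If one of the two robots has lag $\sigma_j(t)\ge30$, then the other has lag at least $\min(\sigma_j(t),P)-90$ at time $t$.*

*Proof.* Suppose that $\sigma_1(t)\ge30$ and $\sigma_2(t)<\min(\sigma_1(t),P)-90$. Put $\ell=\max(\sigma_2(t)+60,0)$. Then $\sigma_1(t)\ge\ell+30$ and $\ell+25\le P$. Lemma 5 gives a trajectory $\pi$ for robot 1 and level $\ell$, and a trajectory $\pi'$ for robot 2 and level $\ell+20$.

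Follow $\pi$ until time $t$. This also avoids robot 2, whose lag is at most $\ell-60$. If $\pi$ has arrived, stay at $g$. If it has not yet departed, continue with $\pi'$.

Otherwise $\pi'$ passes the current abscissa between 15 and 25 time units later, and until then $\sigma_2\le\ell-10$. Both trajectories therefore have $|y|\le2$ at these moments. We move vertically from $\pi$ to $\pi'$, safe from robot 2, and continue with $\pi'$.

From time $t$ until arrival our lag is at most $\ell+25$, so robot 1 is avoided too. Hence $p(\Phi)\le P$, a contradiction. ∎

We say that a function $z$ *clears* an interval if $|z-y_1|\ge2$ and $|z-y_2|\ge2$ throughout it. The next lemma reduces the problem to the ordinates.

**Lemma 7.** *After a shift and possibly a reversal of time, there are $L'\le L$, an interval $[\alpha,\omega]\subseteq[R/4,L'/2]$, and a continuous nondecreasing function $\sigma$ on it with $\sigma(\omega)-\sigma(\alpha)\ge P/6$, such that the following hold for every window $[a,b]\subseteq[\alpha,\omega]$ and its drop $D=\sigma(b)-\sigma(a)$.*

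*(A) $\mathcal E_a^b(y_j)\le D+184$ for $j=1,2$.*

*(B) If $z$ is 1-Lipschitz on $[0,L']$, vanishes at both ends and clears $[a,b]$, then $\mathcal E_0^{L'}(z)\ge D-184$.*

*Proof.* Let $X=\max(R/2,2P)\le L/4$.

Suppose that $\sigma_1(X)\ge P/3$. By Lemma 6, both lags are at least $P/3-90$ from time $X$ on. Corollary 4 gives a trajectory with prolongation $O(\log P)<P/3-92$ that is safe while $x\le X$. Afterwards it is ahead of both robots, contradicting $P<p(\Phi)$.

Suppose next that $\sigma_1(L-X)\le2P/3$. By Lemma 6, both lags are at most $2P/3+90$ until time $L-X$. Corollary 4 with $\ell=2P/3+92$ gives a trajectory with prolongation at most $P$ that is safe while $x\ge L-2X$. Before that, $t<L-X$ and it is behind both robots. This is again a contradiction.

Thus $\sigma_1$ rises from $P/3$ to $2P/3$ on an interval $J\subseteq[X,L-X]$. On $J$ we have $|\sigma_1-\sigma_2|\le90$. Together with (1), this gives (A) for $\sigma=\sigma_1$.

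Let $z$ be 1-Lipschitz, vanish outside $[P,L]$, clear $[a,b]\subseteq J$, and have energy less than $D-184$. Depart at time $\sigma_1(a)+92\le P$ and move at full speed with ordinate $z$. This trajectory is behind both robots until $a$, clears them during $[a,b]$, and is ahead of both after $b$. Its prolongation is less than $P$. So no such $z$ exists, which is (B) on the time interval $[P,L]$.

At least half of the drop of $J$ occurs in one half of $[P,L]$. For the first half, use the time $t-P$. For the second, use the time $L-t$ and the function $-\sigma_1$. In both cases $L'=L-P$. ∎

**Proposition 8.** *If $V=1$ and $n=2$, then $p(\Phi)=O(\log\Lambda/\log\log\Lambda)$.*

*Proof.* We work in the setting of Lemma 7. To apply (B) to a function given on $[a,b]$, we extend it linearly to the value zero at $0$ and $L'$. In all uses below, the slopes are at most 1 because $R$ is large. The extension adds energy at most $z(a)^2/a+z(b)^2/b$.

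*Step 1: both robots stay near the axis.* Let $[a,t]$ be a window with drop 1000. By (A) and (1), each $y_j$ varies by at most $49\sqrt t$ on it. Suppose that $|y_1(t)|>100\sqrt t$. Then $|y_1|\ge49\sqrt t+4$ throughout the window.

A subwindow on which $y_2$ does not change sign is cleared by one of the constants $\pm2$. By (B), its drop is at most 185. So $y_2$ has a zero, and hence $|y_2|\le49\sqrt t$ on the window.

The subwindow between the first and last zeros of $y_2$ is cleared by both $\max(y_2,0)+2$ and $\min(y_2,0)-2$. Their energies on it add up to that of $y_2$. By (A) and (B), its drop satisfies $2(D-184)\le D+186$, so $D\le554$. The total drop is then at most $185+554+185<1000$, a contradiction.

The same argument applies to $y_2$. After discarding an initial part of $[\alpha,\omega]$ with drop 1000, we have $|y_j(t)|\le100\sqrt t$ on $[\alpha,\omega]$.

*Step 2: the outer envelopes are nearly concave.* On $[\alpha,\omega]$ define
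$$f_\pm=\max(\pm y_1,\pm y_2,0)+2\le101\sqrt t .$$
The functions $f_+$ and $-f_-$ clear every window. The first follows a robot only when that robot is above the axis, and the second only when it is below. So their energies add up to at most those of $y_1$ and $y_2$. Now (B) bounds each energy from below and (A) bounds their sum from above. On every window we obtain
$$\mathcal E_a^b(f_\pm)=D+O(1).\tag{2}$$

Extend $f_\pm$ to $[0,L']$, and let $F_\pm$ be its least concave majorant. It is 1-Lipschitz, vanishes at both ends, and is at most $101\sqrt t$. Since $F_+$ and $-F_-$ clear $[\alpha,\omega]$, (B) and (2) give
$$\mathcal E_0^{L'}(f_\pm)-\mathcal E_0^{L'}(F_\pm)\le O(1).$$
On each component of $\{F_\pm>f_\pm\}$, the derivative $F_\pm'$ is constant and equals the mean of $f_\pm'$. Elsewhere the two derivatives agree almost everywhere. As $\varphi''\ge1$, it follows that
$$\int_0^{L'}(F_\pm'-f_\pm')^2\,dt=O(1).\tag{3}$$

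*Step 3: the robots keep returning to the axis.* By (B) with $z=0$, every window with drop 185 contains a time at which some $|y_j|<2$. At such a time $\min(f_+,f_-)<4$. Choose $N=\Omega(P)$ such times $q_1<\dots<q_N$, with drop at least a large constant $H$ between consecutive ones.

By (2), (3) and $\varphi(v)\le v^2$, a large enough $H$ ensures $\int_{q_k}^{q_{k+1}}(F_\pm')^2\ge1$ for both signs. For $q_k\le t\le L'/2$, concavity and nonnegativity give $|F_\pm'(t)|\le F_\pm(t)/t\le F_\pm(q_k)/q_k$. Hence
$$\frac{q_k^2}{q_{k+1}-q_k}\le F_\pm(q_k)^2\le101^2q_k .$$
This has two consequences. First, $\sqrt{q_k/q_{k+1}}\le\rho$ for an absolute constant $\rho<1$. Second, the function $e=(F_+-f_+)+(F_--f_-)$ satisfies
$$\sqrt{q_k/q_{k+1}}\le\frac{e(q_k)+4}{\sqrt{q_k}}.\tag{4}$$

*Step 4: the returns are few.* We use a discrete form of Hardy's inequality. Put $q_0=0$ and $\eta_i=(\int_{q_{i-1}}^{q_i}(e')^2)^{1/2}$. Then $\sum\eta_i^2=O(1)$ by (3). Since $e(0)=0$, the Cauchy–Schwarz inequality gives
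$$\frac{e(q_k)}{\sqrt{q_k}}\le\sum_{i\le k}\rho^{k-i}\eta_i .$$
The right side has $\ell^2$-norm at most $\|\eta\|_2/(1-\rho)$. The terms $4/\sqrt{q_k}$ decay geometrically. Thus (4) and the inequality of arithmetic and geometric means yield
$$(N-1)\Big(\frac{q_1}{q_N}\Big)^{1/(N-1)}\le\sum_{k<N}\frac{q_k}{q_{k+1}}=O(1).$$
Since $q_N/q_1\le2\Lambda$, we get $N=O(\log\Lambda/\log\log\Lambda)$. The same bound then holds for $P$. ∎

## 5 Worst-Case Analysis

We now construct tokens that match these bounds. In each construction, the robots stand still before and after the motion described. They remain in the strip $R\le x\le L-R$, so the tokens are $R$-clear.

A *convoy* consists of $m$ robots with a common ordinate and lags $\lambda+1,\lambda+3,\dots,\lambda+2m-1$. We say that it *blocks* $[\lambda,\lambda+2m]$. A planning robot with lag in this interval collides with the convoy whenever their ordinates differ by at most 1.

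### Slower and Faster Robots

**Proposition 9.** *For every $V$ we have $P(n,V,L,R)\ge n^2/(3R)$. For $V>1$ we have $P(n,V,L,R)=\Omega(n^{2/3}L^{1/3})$.*

*Proof.* Park the robots at $(R,2j-n-1)$, $j=1,\dots,n$. Any trajectory crosses the line $x=R$ with $|y|\ge n$, so it loses at least $\sqrt{R^2+n^2}-R\ge n^2/(3R)$.

For $V>1$, let $u=\sqrt{V^2-1}$ and $m=\lfloor c(L/n)^{1/3}\rfloor$ for a small $c=c(V)>0$. Let $Y=2\sqrt{nmL}$. At time $L/2$, a convoy of all $n$ robots has ordinate $-Y$ and blocks $[0,2n]$. It then repeats the following $m$ times: move with velocity $(1,\pm u)$ to the opposite ordinate, and stand still for time $2n$. This takes time
$$m(2Y/u+2n)\le(4c^{3/2}/u+2c)L\le L/4 .$$
During sweep $k$, the convoy blocks $[2n(k-1),2nk]$.

By (1), a trajectory with prolongation at most $2nm$ has $|y|\le Y$ until time $L$. So it meets the convoy's ordinate during every sweep. If it is collision-free, its lag exceeds $2nk$ after sweep $k$, by induction. For $k=m$ this is a contradiction. ∎

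### Equally Fast Robots

We will use $\varphi(v)\le0.51v^2$ and $\varphi'(v)\le1.01v$ for $0\le v\le0.1$. For any function $Y$ with $0\le Y'<1$ and either sign, convexity of $\varphi$ gives
$$\tau'-\varphi(Y')\ge\varphi'(Y')\,(\pm y-Y)'.\tag{5}$$

**Proposition 10.** *For $n\ge3$ we have $P(n,1,L,R)=\Omega(n\log\Lambda)$.*

*Proof.* Let $m=\lfloor n/3\rfloor$, $c=2m/3$ and $t_k=2R\cdot256^k$. Let $K$ be the largest index with $t_K\le L/2$. Define $Y(t)=\sqrt{ct}$ for $t\ge t_0$, and extend it linearly to $Y(0)=0$. This function is concave, with slope at most $0.1$. Put $\sigma(t)=\mathcal E_0^t(Y)$. As $\int_{t_k}^{t_{k+1}}(Y')^2=(c/4)\ln256$, we have
$$\sigma(t_0)\le0.51c,\qquad 0.69c\le\sigma(t_{k+1})-\sigma(t_k)\le0.71c .$$

Three convoys of $m$ robots move during $[t_0,t_K]$. Any remaining robots are parked far from the axis.

- Two *walls* have ordinates $\pm Y(t)$ and block $[\sigma(t)-3c,\sigma(t)]$.
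- The *sweeper* has ordinate $(-1)^k(Y(t_k)-2)$ and blocks $[\sigma(t_k)-3c,\sigma(t_k)]$ at time $t_k$. Its velocity is constant between these times.

The walls have speed 1. The energy of the sweeper's ordinate on $[t_k,t_{k+1}]$ is at most $0.51\cdot17^2c/255<0.69c$, so its speed is at most 1. By concavity its ordinate has absolute value at most $Y-2$, so the convoys do not collide.

We claim that every collision-free trajectory satisfies $\tau>\sigma-1.5c$ on $[0,t_K]$. This holds until $t_1$, because $\sigma(t_1)\le1.22c$. Suppose that equality first occurs at $t^*\in(t_{k+1},t_{k+2}]$.

*Case A: $|y(t^*)|>Y(t^*)$.* Say $y(t^*)>0$, and let $t'<t^*$ be the last earlier time with $y=Y$. Integrate (5) over $[t',t^*]$. The weight $\varphi'(Y')$ is nonnegative and nonincreasing, while $y-Y$ is nonnegative and vanishes at $t'$. By the second mean value theorem, the integral of the right side is nonnegative. Hence $(\tau-\sigma)(t^*)\ge(\tau-\sigma)(t')>-1.5c$, a contradiction.

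*Case B: $|y(t^*)|\le Y(t^*)$.* During $[t_k,t^*]$, the lag lies in $[\sigma(t_k)-1.5c,\ \sigma(t_k)-0.08c]$. All three convoys block this interval throughout that time. The robot cannot come within 1 of a wall's ordinate, so $|y|<Y-1$ on $[t_k,t^*]$.

It cannot come within 1 of the sweeper's ordinate either. It is therefore below the sweeper at one of the times $t_k,t_{k+1}$ and above it at the other. The two ordinates coincide in between, a contradiction.

The prolongation is thus at least $(0.69K-1.5)c=\Omega(n\log\Lambda)$. ∎

With two robots, the walls must close the gap between them on their own. Each time they do so, a planning robot on the outside gains a little on them. They keep the total gain small by closing the gap less often.

**Proposition 11.** *We have $P(1,1,L,R)\ge4-300/\Lambda$ and $P(2,1,L,R)=\Omega(\log\Lambda/\log\log\Lambda)$.*

*Proof.* *One robot.* During $[2R,L-2R]$, the robot moves at full speed along a straight line from ordinate $5\sqrt R$ to $-5\sqrt R$. It starts with lag $2-300/\Lambda$. Its lag grows by at most $100R/(L-4R)\le200/\Lambda$ and so stays below 2.

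By (1), a trajectory with prolongation less than 4 has $|y|<5\sqrt R$ at both ends of this time interval. So $y=y_1$ at some time in between. At that time $\tau\ge0>\sigma_1-2$, and safety forces $\tau\ge\sigma_1+2\ge4-300/\Lambda$.

*Two robots.* Let $N$ be the largest integer with $(10N+1)^{2N}\le\Lambda/4$. Put $B=10N+1$ and $t_k=2RB^{2k}$, so that $t_N\le L/2$. Let $Y$ be the concave polygonal function through $(0,0)$ and the points $(t_k,\sqrt{t_k})$. In *phase* $k$, the interval $[t_k,t_{k+1}]$, its slope is $v_k=1/((B+1)\sqrt{t_k})$.

In each phase, let $Z$ go from $Y(t_k)$ down to 1 and then up to $Y(t_{k+1})$, at a constant speed. This speed lies between $v_k$ and $1/((B-1)\sqrt{t_k})$, and $1\le Z\le Y$. During $[t_0,t_N]$, the two robots have ordinates $\pm Z$ and the common lag $\sigma(t)=\mathcal E_{t_0}^t(Z)$.

Put $\hat\sigma(t)=\mathcal E_{t_0}^t(Y)$. In one phase, both $\hat\sigma$ and $\sigma$ grow by an amount in $[0.4,0.62]$. The difference $\sigma-\hat\sigma$ is nondecreasing and grows by at most
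$$1.01\,\frac{B^2-1}{B-1}\Big(\frac1{B-1}-\frac1{B+1}\Big)=\frac{0.202}{N}.$$
Hence $0\le\sigma-\hat\sigma\le0.21$ on $[t_0,t_N]$.

Let $\kappa_k=\varphi'(v_k)$, a decreasing sequence. We show by induction that every collision-free trajectory satisfies
$$\tau(t_k)\ge\hat\sigma(t_k)+\kappa_k\max\big(|y(t_k)|-Y(t_k),\,0\big).\tag{6}$$
For $k=0$ this follows from $\tau\ge0$ and from (5) on $[0,t_0]$, where the slope of $Y$ exceeds $v_0$.

Assume (6) for $k$. Throughout phase $k$ we have $\tau\ge\hat\sigma(t_k)>\sigma-1$. By (5), both functions $Q_\pm=\tau-\hat\sigma-\kappa_k(\pm y-Y)$ are nondecreasing in the phase. If $|y|>Z$ throughout, then $y$ has constant sign, and the corresponding $Q_\pm$ carries (6) to $t_{k+1}$.

Otherwise there is a time in the phase with $Z-1\le|y|\le Z$. Indeed, either $|y|=Z$ at some time, or $|y|<Z$ holds even when $Z=1$. At such a time safety forces $\tau>\sigma+1\ge\hat\sigma(t_{k+1})$. As $|y|\le Y$, both $Q_\pm$ are nonnegative then, and so also at $t_{k+1}$. This again gives (6).

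The prolongation is therefore at least $0.4N=\Omega(\log\Lambda/\log\log\Lambda)$. ∎

### Realization in Valid Infrastructures

The trajectories above are not shortest paths. They can still be parts of best responses, because a robot whose destination will be crossed late by another robot has time to spare.

**Proposition 12.** *Let $\Phi$ be one of the tokens constructed above. There are a valid infrastructure in $\mathbb R^2$ and a run of COBRA with $n+2$ robots, under a suitable choice among equally fast best responses, in which the planning robot receives an $R$-clear token and has prolongation at least $p(\Phi)$.*

*Proof.* Robots $0,1,\dots,n$ have maximum speed $V$. They receive their tasks in this order, long before time 0. Number the initial positions $o_1,\dots,o_n$ of $\Phi$ by nondecreasing distance from $s$.

Robot $j\ge1$ starts at $\mu o_j$, for a large $\mu$. Once all these robots have planned, they shrink their formation uniformly to the positions $o_j$. They follow $\Phi$ during $[0,L+p(\Phi)+1]$. They then translate upward beyond $y=R+10$ and expand until they are 10 apart.

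Choose $H$ well above this formation. Robot $j$ has the goal $g_j=(10j,H+\sqrt2)$. The robots move one at a time, above $y=R$, to the waiting places $g_j+\nu$, where $\nu=(-1,1)/\sqrt2$.

Robot 0 travels along $y=H$ at speed $V$ to $(10n+20,H)$, which is its best response. It starts so far to the left that it comes near only after the others are waiting. The waiting places are more than 2 from its line.

Robot 0 stops covering $g_j$ at the time $T_j$ when its center is at $g_j-2\nu$. Hence robot $j$ cannot arrive before $T_j$. It arrives exactly then by moving in from its waiting place at speed $V$. At time $T_j-r/V$, $0\le r\le1$, its separation from robot 0 in direction $\nu$ is $2+r-r/\sqrt2\ge2$. So this motion is safe and optimal.

Each trajectory must also avoid the starts of the robots that plan later. For $i<j$, the point $o_j$ is not on the segment $[s,o_i]$. For large $\mu$, the initial motion of robot $i$ therefore stays far from $\mu o_j$. All other motion takes place in a bounded region independent of $\mu$.

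Finally, all endpoints are at least 10 apart in the empty plane, so the infrastructure is valid. A response with prolongation less than $p(\Phi)$ would also avoid $\Phi$, which is impossible. ∎

### Results

**Theorem 13.** *For every $V>0$ there is $C$ such that, for all $n\ge1$, $R\ge Cn$ and $\Lambda=L/R\ge C$,*
$$P(n,V,L,R)=\begin{cases}\Theta(n^2/R)&\text{if }V<1,\\ 4+O(1/R+1/\Lambda)&\text{if }V=1,\ n=1,\\ \Theta(\log\Lambda/\log\log\Lambda)&\text{if }V=1,\ n=2,\\ \Theta(n\log\Lambda)&\text{if }V=1,\ n\ge3,\\ \Theta(n^{2/3}L^{1/3})&\text{if }V>1,\end{cases}$$
*with constants depending only on $V$.*

*Proof.* The upper bounds are Proposition 3, Lemma 5 with $\ell=0$, and Proposition 8. The lower bounds are Propositions 9–11. ∎

## 6 Conclusion

We determined the worst-case prolongation of a best response on an obstacle-free floor whose start and goal are kept clear. For a fixed number of robots it is always a vanishing fraction of the trip. It stays bounded as the trip grows only if the other robots are slower, or if there is just one of equal speed. The upper bounds hold however the other robots choose their trajectories outside the two cleared zones.

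Our realization of the lower bounds in COBRA relies on robots spending their spare time unfavorably. We leave open the worst case under particular tie-breaking rules, as well as the effect of static obstacles.
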